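\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\KL}{\mathbf D}
\newcommand{\R}{\mathbb R}
\newcommand{\Ht}{\widetilde{\mathbf H}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Entropy and ordinal entropy functionals of fGn]{Entropy and ordinal entropy functionals of fractional Gaussian noise: a sharp lower bound for the gap}
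\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Up to normalization, the entropy of $n$ values of fractional Gaussian noise is minus their Kullback--Leibler divergence from white noise. The same divergence, computed for a statistic of the sample, defines an alternative entropy functional. We determine how close it can be to the entropy if the statistic is invariant under increasing transformations of the values. For every $n$ and every Hurst index $H\in(0,1)$, the gap is at least $\frac12(n^{2H-1}-1-(2H-1)\log n)$. The smallest gap belongs to the permutation entropy. It exceeds this bound by a quantity of order $\log\log n$ for $H<3/4$, $H\ne1/2$, of order $\log n$ for $H=3/4$, and of order $n^{4H-3}$ for $H>3/4$. We find the exact constant in all three cases.
\end{abstract}

\subjclass{60G22, 60G10, 60G15, 94A17}
\keywords{Fractional Gaussian noise, Hurst index, entropy functionals, permutation entropy, interpolation error, logarithmic Sobolev inequality}

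\maketitle

\section{Introduction}

Let $G=(G_1,\dots,G_n)$ be consecutive values of fractional Gaussian noise with Hurst index $H\in(0,1)$, autocovariances $\rho_k$ and covariance matrix $\Sigma_n$. After the entropy of white noise is subtracted, the differential entropy of $G$ becomes
\[
\Ht_n=\tfrac12\log\det\Sigma_n .
\]
Malyarenko, Mishura, Ralchenko and Shklyar \cite{MMRS} studied this quantity and bounded it from below through the innovation variance. Its growth rate is also treated in \cite{FR1}, and the prediction errors that make it up are analyzed in \cite{CK}. As substitutes for the entropy, \cite{MMRS} proposes suitable multiples of
\begin{equation}\label{eq:F}
F^1_H(N)=\sum_{k=1}^N(2\rho_k)^2,\qquad F^2_H(N)=\sum_{k=1}^N(N-k+1)|2\rho_k| .
\end{equation}
These substitutes have the shape in $H$ that is expected of the entropy, but not its size. For $H>1/2$ the first grows sublinearly in $N$ and the second superlinearly, while the entropy grows linearly.

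This raises the question of how closely an alternative functional can follow the entropy. We answer it for the following class. The number $-\Ht_n$ is the Kullback--Leibler divergence of $G$ from white noise, so each statistic of the sample has an entropy functional of its own. We admit all statistics that do not depend on the scale of measurement, that is, are unchanged when one increasing function is applied to all the values. The best of them is the ordinal pattern. Its functional is $\mathbf S_n-\log n!$, where $\mathbf S_n$ is the permutation entropy of Bandt and Pompe \cite{BP}. We prove that
\begin{equation}\label{eq:intro}
\mathbf S_n-\log n!=\Ht_n+\tfrac12\bigl(n^{2H-1}-1-(2H-1)\log n\bigr)+R_n,
\end{equation}
where $R_n\ge0$ for all $n$. For fixed $H$ and $n\to\infty$,
\begin{equation}\label{eq:intro2}
R_n\sim
\begin{cases}
\frac12(a-1)\log\log n,& 0<H<\frac34,\ H\neq\frac12,\\[2pt]
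\frac9{64}\log n,& H=\frac34,\\[2pt]
\kappa_H\,n^{4H-3},& \frac34<H<1 .
\end{cases}
\end{equation}
Here $1/a=\var[G_0\mid G_k,\ k\ne0]$ is the interpolation error, and $\kappa_H>0$ is given in \eqref{eq:kappa}. The functionals \eqref{eq:F} are not defined through statistics, but both appear in the answer. The explicit term in \eqref{eq:intro} is determined by $F^2_H(n-1)/n$ and the sign of $H-\frac12$, and for $H\ne\frac12$ the remainder has the order of $F^1_H(n)+\log\log n$. We do not address the conjecture of \cite{MMRS} on monotonicity in $H$.

Permutation entropy is known to reproduce the entropy rate of piecewise monotone interval maps \cite{BKP} and of ergodic finite-alphabet sources \cite{AKK}. For fractional noise, short patterns were studied in \cite{BS,Zun}. The superlinear growth of $\mathbf S_n$ for random processes is discussed in \cite{ADT}, and \cite{FR2} uses patterns of length three as a numerical proxy for the differential entropy rate. The first-order efficiency of rank tests against local serial dependence is classical \cite{HIP}. Our subject is the exact amount of information that ranks lose under a fixed dependence, and we know of no earlier result of the type \eqref{eq:intro2}. The threshold $3/4$ is the one found for quadratic functionals \cite{Taqqu}. The iterated logarithm has the same origin as in the total variance of Gaussian order statistics \cite{dWV,BL}.

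Section~\ref{sec:2} contains the definitions, the bound for fixed $n$ and the main theorem, which covers a wider class of stationary Gaussian sequences. Section~\ref{sec:3} bounds $R_n$ from below. For $H<3/4$ we deform all coordinates by a common increasing map, a device familiar from random matrix theory \cite{Joh}; here the map depends on the sample. Section~\ref{sec:4} gives the matching upper bounds by means of logarithmic Sobolev inequalities for spacings on two scales. Auxiliary estimates are placed in the Appendix.

\section{Ordinal entropy functionals of fractional Gaussian noise}
\label{sec:2}

\subsection{Definitions}
We write $\mathbf H$ for differential entropy and $\KL(\xi\|\xi')$ for the Kullback--Leibler divergence between the laws of $\xi$ and $\xi'$. Throughout, $Z$ is a standard Gaussian vector in $\R^n$, $e=n^{-1/2}(1,\dots,1)^\top$ and $\Pi=I-ee^\top$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants may depend on the process but not on $n$.

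\begin{assumption}\label{as}
The sequence $\{G_k,\ k\in\mathbb Z\}$ is centered, stationary and Gaussian, with covariances $\rho_k=\frac1{2\pi}\int_{-\pi}^\pi \cos(k\lambda)f(\lambda)\,d\lambda$ and $\rho_0=1$. For some $H\in(0,1)$ and $c\in\R$, its spectral density $f$ and covariances satisfy
\[
f(\lambda)\asymp|\lambda|^{1-2H}\ \text{ on }[-\pi,\pi],\qquad \rho_k=(c+o(1))k^{2H-2}\ \text{ as }k\to\infty .
\]
If $H\ge3/4$, we require $c>0$.
\end{assumption}

Fractional Gaussian noise satisfies this with $c=H(2H-1)$, see \cite[Chapter~2]{Beran}. The assumption is in force from now on. Put $G=(G_1,\dots,G_n)$, $\Sigma=\Sigma_n$ and
\[
s_n=e^\top\Sigma e,\qquad a=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{f(\lambda)},\qquad \omega(s)=\frac{s-1-\log s}2 .
\]
For fractional Gaussian noise $s_n=n^{2H-1}$. Kolmogorov's interpolation formula \cite{Roz} states that $\var[G_0\mid G_k,\ k\ne0]=1/a$. Thus $a>1$ unless the sequence is white noise. Since $\tr\Sigma=n$, we have $\Ht_n=-\KL(G\|Z)$.

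\begin{definition}
A measurable map $T$ on $\R^n$ is an \emph{ordinal statistic} if $T(g(x_1),\dots,g(x_n))=T(x)$ for all $x$ and all increasing homeomorphisms $g$ of $\R$. Its \emph{entropy functional} is $E^T_n=-\KL(T(G)\|T(Z))$.
\end{definition}

The basic example is the pattern $\ord(x)$, the permutation that sorts the coordinates of $x$. Ties have probability zero and are broken by index. As $\ord(Z)$ is uniform,
\[
E^{\ord}_n=\mathbf S_n-\log n!,
\]
where $\mathbf S_n$ is the Shannon entropy of $\ord(G)$.

\subsection{Lower bound for the gap at fixed $n$}

\begin{lemma}\label{l:basic}
Let $Y$ be a random vector in $\R^n$, $n\ge2$, with $\E|Y|^2<\infty$ and $\KL(Y\|Z)<\infty$. Put $v=\E(e^\top Y)^2$. Then
\[
\KL(\ord Y\|\ord Z)\le \KL(Y\|Z)-\omega(v).
\]
\end{lemma}

\begin{proof}
We have $\ord Y=\ord(\Pi Y)$. By the data processing inequality, the left-hand side is at most
\[
\KL(\Pi Y\|\Pi Z)=-\mathbf H(\Pi Y)+\tfrac{n-1}2\log(2\pi)+\tfrac12(\E|Y|^2-v),
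\]
where the entropy is taken in $e^\perp$. It remains to use
\[
\mathbf H(\Pi Y)\ge\mathbf H(Y)-\mathbf H(e^\top Y)\ge \mathbf H(Y)-\tfrac12\bigl(1+\log(2\pi v)\bigr).\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound for the gap]\label{th:1}
Under Assumption~\ref{as}, for every $n\ge2$ and every ordinal statistic $T$,
\[
E^T_n-\Ht_n\ \ge\ E^{\ord}_n-\Ht_n\ \ge\ \omega(s_n).
\]
\end{theorem}

\begin{proof}
Two vectors without ties that have the same pattern are related by an increasing homeomorphism. So $T$ is almost everywhere a function of the pattern, and the first inequality follows by data processing. The second is Lemma~\ref{l:basic} with $Y=G$.
\end{proof}

\subsection{Exact asymptotics of the gap}
Define the remainder
\[
R_n=E_n^{\ord}-\Ht_n-\omega(s_n)\ge0 .
\]
It is useful to replace the sample mean of $G$ by that of white noise. Let $\xi$ be a standard normal variable independent of $G$, and put
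\begin{equation}\label{eq:X}
X=\Pi G+\xi e,\qquad K=\cov X,\qquad B=K-I=\Pi(\Sigma-I)\Pi .
\end{equation}
Then $\ord X=\ord G$, $\tr K=n+1-s_n$ and, by the Schur complement formula, $\det K=\det\Sigma\cdot e^\top\Sigma^{-1}e$. Set
\[
R_n^*=\KL(X\|Z)-\KL(\ord X\|\ord Z),\qquad Q_n=\frac{(\tr B)^2+2\tr B^2}{4n}.
\]
From $\KL(X\|Z)=\frac12(\tr K-n-\log\det K)$ and Lemma~\ref{l:matrix} we get
\begin{equation}\label{eq:RR}
R_n=R_n^*+\tfrac12\log\bigl(s_n\,e^\top\Sigma^{-1}e\bigr)=R_n^*+O(1).
\end{equation}

\begin{theorem}[Asymptotics of the remainder]\label{th:2}
Under Assumption~\ref{as}, the following holds as $n\to\infty$.
\begin{enumerate}[(i)]
\item If $H<\frac34$, then $R_n/\log\log n\to(a-1)/2$.
\item If $H=\frac34$, then $R_n\sim c^2\log n$.
\item If $H>\frac34$, then $R_n\sim\bigl(\frac{c}{H(2H-1)}\bigr)^2\kappa_H\,n^{4H-3}$, where
\begin{equation}\label{eq:kappa}
\kappa_H=\frac34+\frac{H^2(2H-1)}{2(4H-3)}-\frac{2H^2}{4H-1}-\frac{2H^2\Gamma(2H)^2}{\Gamma(4H)}\ \ge\ \frac14 .
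\end{equation}
\end{enumerate}
In particular, \eqref{eq:intro2} holds for fractional Gaussian noise.
\end{theorem}

\begin{proof}
Item (i) follows from Propositions~\ref{p:low1} and~\ref{p:up} below. Let $H\ge\frac34$. By \eqref{eq:X}, $\tr B=1-s_n$ and
\[
\tr B^2=\|\Sigma-I\|_F^2-2|(\Sigma-I)e|^2+(s_n-1)^2 .
\]
If $H=\frac34$, then $\|\Sigma-I\|_F^2\sim2c^2n\log n$, while $s_n^2$ and $|(\Sigma-I)e|^2$ are $O(n)$. Hence $Q_n\sim c^2\log n$. If $H>\frac34$, the kernel $|t-u|^{2H-2}$ is square integrable on $[0,1]^2$, and comparison of sums with integrals gives
\begin{gather*}
s_n\sim\frac{c\,n^{2H-1}}{H(2H-1)},\qquad
\|\Sigma-I\|_F^2\sim\frac{c^2n^{4H-2}}{(4H-3)(2H-1)},\\
|(\Sigma-I)e|^2\sim\frac{c^2n^{4H-2}}{(2H-1)^2}\int_0^1\bigl(t^{2H-1}+(1-t)^{2H-1}\bigr)^2dt .
\end{gather*}
The last integral equals $2/(4H-1)+2\Gamma(2H)^2/\Gamma(4H)$. So $Q_n$ has the asymptotics stated in (iii), and $Q_n\ge(\tr B)^2/(4n)$ gives $\kappa_H\ge\frac14$. Note that in both cases
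\begin{equation}\label{eq:QF}
Q_n\asymp F_n\coloneqq\sum_{k=1}^nk^{4H-4},\qquad \log n=O(F_n),\qquad F_n=o(n).
\end{equation}
Propositions~\ref{p:low2} and~\ref{p:up} show that $R_n\sim Q_n$, which completes the proof.
\end{proof}

\begin{remark}
1. For fractional Gaussian noise all $\rho_k$, $k\ge1$, have one sign. Therefore $F^2_H(n-1)=|n^{2H}-n|=n|s_n-1|$. For $H\neq\frac12$, Theorem~\ref{th:2} gives $R_n\asymp F^1_H(n)+\log\log n$. For $H=\frac12$ the gap is zero.

2. For fractional Gaussian noise the whole gap $E^{\ord}_n-\Ht_n$ is equivalent to $(\frac12-H)\log n$ if $H<\frac12$ and to $\frac12n^{2H-1}$ if $H>\frac12$. So permutation entropy, unlike \eqref{eq:F}, recovers the entropy rate for every $H$. But for $H\ne\frac12$ no ordinal functional stays within a bounded distance of the entropy.

3. The gap is also unbounded for very short memory. Let $\rho_k=r^{|k|}$ with $0<|r|<1$. Assumption~\ref{as} holds with $H=\frac12$ and $c=0$, and $a=(1+r^2)/(1-r^2)$. The gap is equivalent to $\frac{r^2}{1-r^2}\log\log n$.
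\end{remark}

\section{Lower bounds for the remainder}
\label{sec:3}

We use Gaussian hypercontractivity \cite[Chapter~5]{Janson}: a polynomial $p$ of degree at most $d$ in Gaussian variables satisfies
\begin{equation}\label{eq:hyper}
\|p\|_q\le(q-1)^{d/2}\|p\|_2,\qquad q\ge2 .
\end{equation}

\subsection{Case $H<3/4$}
The plan is to construct a vector that has the pattern of $G$ but is closer to white noise, and to apply Lemma~\ref{l:basic} to it.

\begin{proposition}\label{p:low1}
If $H<\frac34$, then $\liminf_{n\to\infty} R_n/\log\log n\ge(a-1)/2$.
\end{proposition}

\begin{proof}
Fix an integer $m\ge1$ and $\tau\in(0,1)$. Constants in this proof may depend on them.

\emph{Step 1: auxiliary statistics.}
Let $v_m=\var[G_0\mid G_i,\ 0<|i|\le m]$ and $\alpha=1/v_m-1$. Define
\[
\zeta_k=\frac{G_k-\E[G_k\mid G_{k+i},\ 0<|i|\le m]}{v_m}-G_k=\sum_{|i|\le m}\alpha_iG_{k+i}.
\]
Then $\alpha_0=\var\zeta_k=\alpha$ and $\cov(\zeta_k,G_k)=0$. For $m<k\le n-m$ we also regard $\zeta_k$ as a linear form on $\R^n$.

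Let $h_j$ be the orthonormal Hermite polynomials, so that $h_j'=\sqrt j\,h_{j-1}$ and $th_j(t)-h_j'(t)=\sqrt{j+1}\,h_{j+1}(t)$. The degree $j$ will run over $j_0\le j\le J=\lfloor(\log n)^\tau\rfloor$, with a constant $j_0\ge3$ chosen in Step~3. For $x\in\R^n$ put
\begin{gather*}
\psi_j(x)=(h_j(x_k))_{k=1}^n,\qquad N_j(x)=\sum_{m<k\le n-m}\zeta_k(x)h_j(x_k),\\
T_j(x)=\sqrt{j+1}\sum_{k=1}^nh_{j+1}(x_k).
\end{gather*}
We compute their moments at $x=G$. Since $\zeta_k$ and $G_k$ are independent, $\zeta_kh_j(G_k)$ lies in the Wiener chaos of order $j+1$. Gaussian integration by parts gives
\begin{align*}
\E[\zeta_kh_j(G_k)\,\zeta_lh_j(G_l)]&=\cov(\zeta_k,\zeta_l)\rho_{k-l}^j
+j\cov(\zeta_k,G_l)\cov(\zeta_l,G_k)\rho_{k-l}^{j-1},\\
\E[\zeta_kh_j(G_k)\,h_{j+1}(G_l)]&=\sqrt{j+1}\,\cov(\zeta_k,G_l)\rho_{k-l}^j .
\end{align*}
We have $\sum_k\rho_k^2<\infty$ and $\rho_*\coloneqq\sup_{k\ge1}|\rho_k|<1$. Fix $\varrho\in(\rho_*,1)$. Uniformly in $j$,
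\begin{equation}\label{eq:mom1}
\begin{gathered}
\E N_j^2=n\bigl(\alpha+O(\varrho^j+n^{-1})\bigr),\qquad \E N_jT_j=O(n\varrho^j),\\
\E\Bigl(\sum_kh_j(G_k)\Bigr)^2=O(n).
\end{gathered}
\end{equation}
Next, $\partial_lN_j=\sum_k\alpha_{l-k}h_j(x_k)+\zeta_lh_j'(x_l)$, where the last term is absent unless $m<l\le n-m$. At $x=G$ this lies in the chaos of order $j$, as do the coordinates of $\psi_j$. Hence $\E\langle\nabla N_i,\psi_j\rangle=\E\langle\nabla N_i,\nabla N_j\rangle=0$ for $i\ne j$, and
\begin{equation}\label{eq:mom2}
\E\langle\nabla N_j,\psi_j\rangle=n\bigl(\alpha+O(\varrho^j+n^{-1})\bigr),\qquad \E|\nabla N_j|^2\le Cnj,
\end{equation}
with $C$ independent of $j_0$.

\emph{Step 2: the deformation.} Put
\[
\theta_j(x)=\frac{N_j(x)}{n(j+1)},\qquad g_x(t)=\sum_j\theta_j(x)h_j(t),\qquad \Delta(x)=(g_x(x_k))_{k=1}^n .
\]
The Jacobian matrix of $\Delta$ is $\Delta'=D+\Psi\Theta^\top$. Here $D$ is diagonal with entries $g_x'(x_k)$, and the matrices $\Psi$ and $\Theta$ have columns $n^{-1/2}\psi_j$ and $n^{1/2}\nabla\theta_j$.

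Let $\eta=H/20$. Let $\mathcal B$ be the set of $x$ such that
\begin{enumerate}[(a)]
\item $|x_k|\le\log n$ for all $k$;
\item $|N_j(x)|$ and $|\sum_kh_j(x_k)|$ are at most $n^{1/2+\eta}$ for all $j$;
\item all entries of $\Psi^\top\Psi$, $\Theta^\top\Theta$, $\Theta^\top\Psi$ and $\bigl(\frac1n\sum_kh_i'(x_k)h_j'(x_k)\bigr)_{i,j}$ are within $n^{-\eta}$ of their expectations at $x=G$.
\end{enumerate}
Each entry in (c) is an average over $k$ of polynomials in $x_{k-m},\dots,x_{k+m}$, with degree at most $2J$ and coefficients bounded by $J^{O(J)}$. Since $\tau<1$, we have $(\log n)^{O(J)}=n^{o(1)}$. By the Gaussian Poincar\'e inequality and Lemma~\ref{l:matrix}, such an entry has variance at most $\|\Sigma\|n^{-1+o(1)}\le n^{-1/4}$ for large $n$. We apply \eqref{eq:hyper} with an arbitrary fixed $q$ to these entries and, using \eqref{eq:mom1}, to the sums in (b). It follows that $\Prob(G\notin\mathcal B)$ decays faster than any power of $n$.

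\emph{Step 3: on $\mathcal B$ the map $x\mapsto x+\Delta(x)$ preserves the pattern and is injective.}
For $x\in\mathcal B$ and large $n$, (b) gives
\begin{equation}\label{eq:g}
\sup_{|t|\le\log n}\bigl(|g_x(t)|+|g_x'(t)|\bigr)\le n^{-1/2+\eta+o(1)}\le n^{-2/5}.
\end{equation}
So $t+g_x(t)$ increases on $[-\log n,\log n]$, and the pattern is preserved. By (c) and \eqref{eq:mom2}, $\|\Psi\|^2\le1+o(1)$ and $\|\Theta\|^2\le C/j_0+o(1)$. Choose $j_0$ so that $\|D\|+\|\Psi\|\|\Theta\|\le\frac13$ on $\mathcal B$ for large $n$.

Suppose that $x,y\in\mathcal B$ have the same image. By \eqref{eq:g}, $\max_k|x_k-y_k|\le2n^{-2/5}$. On the cube (a), the gradients of $\theta_j$ and of the entries of $\sqrt n\,\Psi$ and $\sqrt n\,\Theta$ have $\ell^1$-norms at most $n^{o(1)}$. Hence $\Psi$, $\Theta$ and $D$ change by $o(1)$ in operator norm along the segment $[x,y]$. Thus $\|\Delta'\|\le\frac12$ on this segment. Now $|x-y|=|\Delta(x)-\Delta(y)|\le\frac12|x-y|$, so $x=y$.

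\emph{Step 4: the gain.} Let $G'$ be $G$ conditioned on $\{G\in\mathcal B\}$, and let $Y=G'+\Delta(G')$. By the change of variables formula,
\begin{equation}\label{eq:gain}
\KL(G'\|Z)-\KL(Y\|Z)=\E\Bigl[\log\det(I+\Delta')-\langle x,\Delta\rangle-\tfrac12|\Delta|^2\Bigr]_{x=G'} .
\end{equation}
We factor $\det(I+\Delta')=\det(I+D)\det\bigl(I+\Theta^\top(I+D)^{-1}\Psi\bigr)$. By (c), \eqref{eq:mom2} and \eqref{eq:g}, the matrix $\Theta^\top(I+D)^{-1}\Psi$ differs entrywise by $O(n^{-\eta})$ from a diagonal matrix with entries $(\alpha+O(\varrho^j))/(j+1)$. So the logarithm of the second factor is $\alpha\log J+O(1)$. For the first factor, \eqref{eq:g} gives
\[
\log\det(I+D)=\sum_kg_x'(x_k)-\frac12\sum_kg_x'(x_k)^2+O(n^{-1/5}).
\]
Furthermore, $\sum_kg_x'(x_k)-\langle x,\Delta\rangle=-\sum_j\theta_jT_j$, and (c) gives
\[
\sum_kg_x'(x_k)^2+|\Delta|^2=\bigl(1+O(Jn^{-\eta})\bigr)\,n\sum_j(j+1)\theta_j^2 .
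\]
By the Cauchy--Schwarz inequality, replacing $G'$ by $G$ changes the expectations of these sums over $j$ by $o(1)$. By \eqref{eq:mom1}, the right-hand side of \eqref{eq:gain} therefore equals
\[
\alpha\log J-\sum_j\frac{\E N_jT_j}{n(j+1)}-\frac12\sum_j\frac{\E N_j^2}{n(j+1)}+O(1)=\frac\alpha2\log J+O(1).
\]

\emph{Step 5: conclusion.} By (b), $|e^\top\Delta|\le Jn^{-1/2+2\eta}$ on $\mathcal B$. So $v=\E(e^\top Y)^2$ satisfies $\sqrt v=\sqrt{s_n}+O(n^{-1/2+3\eta})$. We have $s_n\asymp n^{2H-1}$ by Lemma~\ref{l:matrix}, and $3\eta<\min(H,1-H)$. Hence $v/s_n\to1$ and $v-s_n\to0$, so $\omega(v)=\omega(s_n)+o(1)$. Since $\ord Y=\ord G'$, Lemmas~\ref{l:basic} and~\ref{l:cond} yield
\[
\KL(\ord G\|\ord Z)\le\KL(G\|Z)-\omega(s_n)-\frac{\alpha\tau}2\log\log n+O(1).
\]
Thus $\liminf R_n/\log\log n\ge\alpha\tau/2$. Let $\tau\to1$ and $m\to\infty$. Then $\alpha\to a-1$ by Kolmogorov's formula.
\end{proof}

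\subsection{Case $H\ge3/4$}
Here the main part of the remainder is carried by the sample variance.

\begin{proposition}\label{p:low2}
If $H\ge\frac34$, then $R_n\ge(1+o(1))Q_n$.
\end{proposition}

\begin{proof}
Put $y=|X|^2/n-1$ and $y_0=|Z|^2/n-1$. Since $\ord Z$ and $y_0$ are independent,
\[
\KL(X\|Z)\ge\KL(\ord X\|\ord Z)+\KL(y\|y_0),
\]
that is, $R_n^*\ge\KL(y\|y_0)$. The density of $y_0$ is $C_n(1+t)^{n/2-1}\exp(-nt/2)$, $t>-1$, and $C_n=O(\sqrt n)$ by Stirling's formula. Hence
\[
\KL(y\|y_0)=\bigl(\tfrac n2-1\bigr)\E[y-\log(1+y)]+\E y-\mathbf H(y)-\log C_n .
\]
We have
\[
\E y^2=n^{-2}\bigl((\tr B)^2+2\tr K^2\bigr)=n^{-1}\bigl(4Q_n+O(1)\bigr),
\]
which tends to zero by \eqref{eq:QF}. The Gaussian bound for entropy gives $\mathbf H(y)+\log C_n\le\frac12\log Q_n+O(1)=o(Q_n)$. Finally, $y-\log(1+y)\ge y^2/2-|y|^3/3$, and $\E|y|^3=o(\E y^2)$ by \eqref{eq:hyper}. So $R_n^*\ge(1+o(1))Q_n$, and we apply \eqref{eq:RR}.
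\end{proof}

\section{Sharpness of the lower bounds}
\label{sec:4}

\subsection{Reduction to a quadratic form}
We recall three facts from \cite[Chapter~5]{BGL}. In them, $\nu$ is a probability measure with density proportional to $\exp\ell$ with respect to a probability measure $\mu$, and $\ell$ is smooth and bounded.

First, let $\mu$ have density $\exp(-U)$ on a convex subset of an affine space, with $\operatorname{Hess}U\ge\lambda I$, $\lambda>0$. The Bakry--\'Emery criterion gives
\begin{equation}\label{eq:BE}
\KL(\nu\|\mu)\le\frac1{2\lambda}\int|\nabla\ell|^2\,d\nu .
\end{equation}
Second, \eqref{eq:BE} holds with $\lambda=2m-2$ for the uniform law on the unit sphere of $\mathbb C^m$. Its image under $w_i=|z_i|^2$ is the uniform law $\mu$ on the simplex $\{w\in\R_+^m:\sum w_i=1\}$, for which we obtain
\begin{equation}\label{eq:simplex}
\KL(\nu\|\mu)\le\frac1{m-1}\int\Bigl[\sum_iw_i(\partial_i\ell)^2-\Bigl(\sum_iw_i\partial_i\ell\Bigr)^2\Bigr]d\nu ;
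\end{equation}
see \cite{Stannat} for general Dirichlet laws. Third, such inequalities tensorize: for a product measure $\mu$ the right-hand sides are added.

Applied to all spacings of the sample at once, \eqref{eq:simplex} would lose a factor of two. We avoid this by using \eqref{eq:BE} for long blocks of spacings, and \eqref{eq:simplex} only inside the blocks.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put
\[
L=\sqrt{10\log n},\qquad M=\lfloor n^{(1-H)/10}\rfloor,\qquad A=K^{-1}-I,\qquad V=AX .
\]
Let $\phi_L$ and $\Phi_L$ correspond to the standard normal law conditioned on $(-L,L)$. For $p,q\in(0,1)$, let $\gamma(p,q)$ be the area of the set
\[
\{(u,v)\in(0,1)^2:\ u<p\wedge q,\ v>p\vee q,\ v-u<2/M\}.
\]
For $x,y\in(-L,L)$, with $p=\Phi_L(x)$ and $q=\Phi_L(y)$, define
\begin{equation}\label{eq:b}
b(x,y)=\frac{(\frac12+C_0/M)(p\wedge q-pq)+3M\gamma(p,q)}{\phi_L(x)\phi_L(y)} .
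\end{equation}
Set $b=0$ outside $(-L,L)^2$. This kernel is positive semidefinite.

\begin{lemma}\label{l:LSI}
For a sufficiently large constant $C_0$,
\[
R_n^*\le\frac1n\sum_{k,l=1}^n\E\bigl[V_kV_l\,b(X_k,X_l)\bigr]+o(1).
\]
\end{lemma}

\begin{proof}
For $x\in(-L,L)^n$, the points $u_k=\Phi_L(x_k)$ cut $(0,1)$ into $n+1$ spacings with consecutive lengths $d_1,\dots,d_{n+1}$. Group them into $M$ consecutive blocks, the $j$th block ending with spacing number $\lfloor j(n+1)/M\rfloor$. This block consists of $m_j=n/M+O(1)$ spacings and occupies an interval $I_j$ of length $t_j$. Let $\mathcal A$ be the set of $x\in(-L,L)^n$ such that $|Mt_j-1|<1/M$ for all $j$. It is invariant under permutations of the coordinates.

We claim that $\Prob(X\notin\mathcal A)=O(n^{-3})$. By Lemma~\ref{l:matrix}, $K_{kk}=1+O(n^{H-1})$ and $\|K\|\le n^H$ for large $n$. In particular, $\Prob(\max|X_k|\ge L)=O(n^{-3})$. Let $\delta=1/(10M^2)$. Approximate the indicator of a half-line from above and from below by piecewise linear functions $\chi$ with slope $1/\delta$. By Gaussian concentration, $\frac1n\sum_k\chi(X_k)$ deviates from its mean by more than $\delta$ with probability at most $2\exp(-\delta^4n^{1-H}/2)$. This decays faster than any power of $n$. Use the half-lines ending at $\Phi_L^{-1}(i\delta)$, $0\le i\le1/\delta$. We find that, with probability $1-O(n^{-3})$, the empirical distribution function of the $u_k$ is uniformly within $4\delta$ of the identity. Then $|t_j-1/M|\le8\delta+O(1/n)<M^{-2}$, which proves the claim. The same argument applies to $Z$.

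Let $X'$ and $Z'$ be $X$ and $Z$ conditioned to lie in $\mathcal A$. The pattern of $Z'$ is uniform. By Lemma~\ref{l:cond} and the chain rule,
\begin{equation}\label{eq:chain}
R_n^*=\sum_\sigma\Prob(\ord X'=\sigma)\,\KL(\nu_\sigma\|\mu_\sigma)+o(1),
\end{equation}
where $\nu_\sigma$ and $\mu_\sigma$ are the laws of $X'$ and $Z'$ given the pattern $\sigma$. Use as coordinates $t=(t_j)$ and the vectors $w^j=(d_i/t_j)$ of relative spacings in the blocks. In these coordinates $\mu_\sigma$ is a product measure. Each $w^j$ is uniform on a simplex, and $t$ has density proportional to $\prod t_j^{m_j-1}$ on the convex set $\{\sum t_j=1,\ |Mt_j-1|<1/M\}$. On this set,
\[
\operatorname{Hess}\Bigl(-\sum_j(m_j-1)\log t_j\Bigr)\ge nM\bigl(1-O(1/M)\bigr)I .
\]

The density $d\nu_\sigma/d\mu_\sigma$ is proportional to $\exp\ell$, where $\ell=-\frac12x^\top Ax$. Define
\[
W(u)=\sum_{k:\,|x_k|<L}\frac{(Ax)_k}{\phi_L(x_k)}\mathbf 1\{\Phi_L(x_k)>u\},\qquad \overline W=\int_0^1W(u)\,du .
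\]
The $r$th smallest $u_k$ equals $d_1+\dots+d_r$. So $-\partial\ell/\partial d_i$ is the value of $W$ on the $i$th spacing, and $-\partial\ell/\partial t_j$ is the mean $\overline W_j$ of $W$ on $I_j$. The squared gradient of $\ell$ along the hyperplane $\sum t_j=1$ is thus at most
\[
\sum_j(\overline W_j-\overline W)^2\le\frac{M}{1-1/M}\int_0^1(W-\overline W)^2\,du .
\]
For the coordinate $w^j$, the bracket in \eqref{eq:simplex} equals the integral of $(W(u)-W(v))^2$ over $u<v$ in $I_j$. By tensorization, $n\KL(\nu_\sigma\|\mu_\sigma)$ is at most the $\nu_\sigma$-expectation of
\[
\bigl(\tfrac12+O(1/M)\bigr)\int_0^1(W-\overline W)^2\,du+2M\iint_{0<v-u<2/M}(W(u)-W(v))^2\,du\,dv .
\]
This expression is defined and nonnegative on all of $\R^n$. After substituting it into \eqref{eq:chain}, we may remove the conditioning at the cost of a factor $1+O(n^{-3})$. Expanding the squares gives the assertion.
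\end{proof}

\subsection{Upper bound for the remainder}

\begin{proposition}\label{p:up}
If $H<\frac34$, then $R_n\le\frac12(a-1)\log\log n+O(1)$. If $H\ge\frac34$, then $R_n\le(1+o(1))Q_n$.
\end{proposition}

\begin{proof}
We estimate the sum in Lemma~\ref{l:LSI}. Note that $\cov(V,X)=-B$, and that $\Lambda\coloneqq\cov V=A+B=-AB$. With $\eps_n$ from Lemma~\ref{l:matrix},
\begin{equation}\label{eq:Lambda}
\Lambda e=0,\qquad \Lambda_{kk}\le a-1+O(\eps_n),\qquad \tr(\Lambda B)=\tr B^2-\tr\Lambda .
\end{equation}
In particular, all entries of $\Lambda$ are bounded.

\emph{Step 1: diagonal terms.} We have $3M\gamma(p,p)\le6\min(p,1-p,2/M)$ and $1-\Phi(x)\le\phi(x)\min(2,1/x)$ for $x>0$. Therefore, for $|x|<L$,
\[
b(x,x)\phi(x)\le\Bigl(\frac12+\frac{C_0}M\Bigr)\min\Bigl(2,\frac1{|x|}\Bigr)+6\min\Bigl(2,\frac1{|x|},\frac2{M\phi(x)}\Bigr).
\]
The integral of the last term is $o(1)$ over $|x|\le\sqrt{\log M}$ and $O(1)$ over $\sqrt{\log M}<|x|<L$. Using also the positive semidefiniteness of $b$, we obtain
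\begin{equation}\label{eq:bb}
\int b(x,x)\phi(x)\,dx\le\tfrac12\log\log n+O(1),\qquad 0\le b(x,y)\le C\exp\frac{x^2+y^2}4 .
\end{equation}
On $(-L,L)$ the density of $X_k$ is at most $(1+O(\eps_nL^2))\phi$, and
\[
\E[V_k^2\mid X_k]\le\Lambda_{kk}+(B_{kk}X_k/K_{kk})^2\le a-1+O(\eps_nL^2).
\]
Hence
\begin{equation}\label{eq:diag}
\frac1n\sum_k\E[V_k^2\,b(X_k,X_k)]\le\frac{a-1}2\log\log n+O(1).
\end{equation}

\emph{Step 2: off-diagonal terms.} For a symmetric $2\times2$ matrix $\beta$ with $\|\beta\|\le(1+\rho_*)/2$, let $\phi_\beta$ be the centered normal density with covariance $I+\beta$. For $i+j\le2$ put
\[
\mathcal J_{ij}(\beta)=(-1)^{i+j}\iint b\;\partial_x^i\partial_y^j\phi_\beta\,dx\,dy .
\]
The eigenvalues of $I+\beta$ stay in a compact subset of $(0,2)$. By \eqref{eq:bb}, the functions $\mathcal J_{ij}$ and their first two derivatives in $\beta$ are bounded uniformly in $n$.

For $k\ne l$ let $\beta$ be the submatrix of $B$ with indices $k,l$. By Lemma~\ref{l:matrix} it is admissible for large $n$, and $\|\beta\|\le C\vartheta_{kl}$, where $\vartheta_{kl}=\eps_n+|\rho_{k-l}|$. Two Gaussian integrations by parts give
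\begin{multline}\label{eq:ibp}
\E[V_kV_l\,b(X_k,X_l)]=\Lambda_{kl}\mathcal J_{00}(\beta)+(B_{kk}B_{ll}+B_{kl}^2)\mathcal J_{11}(\beta)\\
+B_{kk}B_{kl}\mathcal J_{20}(\beta)+B_{ll}B_{kl}\mathcal J_{02}(\beta).
\end{multline}
This is immediate for smooth kernels and extends to $b$ by mollification.

The derivative of $\phi_\beta$ in the off-diagonal entry of $\beta$ is $\partial_x\partial_y\phi_\beta$. So, with a bounded number $c_1$ that does not depend on $k,l$,
\[
\mathcal J_{00}(\beta)=\mathcal J_{00}(0)+c_1(B_{kk}+B_{ll})+\mathcal J_{11}(0)B_{kl}+O(\vartheta_{kl}^2).
\]
Multiply the three explicit terms by $\Lambda_{kl}$ and sum over all $k,l$. The added diagonal terms contribute $O(n)$. The first two sums vanish, because $\Lambda e=0$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:first}
\sum_{k\ne l}\Lambda_{kl}\mathcal J_{00}(\beta)=\mathcal J_{11}(0)\tr B^2+O(n)+O\Bigl(\sum_{k\ne l}|\Lambda_{kl}|\vartheta_{kl}^2\Bigr).
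\end{equation}
Let $F_n=\sum_{k\le n}k^{4H-4}$, as in \eqref{eq:QF}. By the Cauchy--Schwarz inequality, $n\eps_n^2\le F_n$. Hence $\sum_{k\ne l}\vartheta_{kl}^2$ and $\tr B^2$ are $O(nF_n)$, and so is the sum of \eqref{eq:ibp} over $k\ne l$. For $H<\frac34$ the sequence $F_n$ is bounded. Together with \eqref{eq:diag} and \eqref{eq:RR}, this proves the first assertion.

\emph{Step 3: the constant for $H\ge\frac34$.} Now $F_n\to\infty$, while $\rho_k\to0$ and $\eps_n\to0$. Hence $\sum_{k\ne l}\vartheta_{kl}^3$ and $\sum_{k\ne l}\vartheta_{kl}^4$ are $o(nF_n)$. Since $f$ is bounded away from zero, $\|A\|=O(1)$. So $\|\Lambda\|_F\le\|A\|\|B\|_F=O(\sqrt{nF_n})$, and the last term of \eqref{eq:first} is $o(nF_n)$ by the Cauchy--Schwarz inequality.

As $n\to\infty$,
\[
b(x,y)\phi(x)\phi(y)\to\tfrac12\bigl(\Phi(x\wedge y)-\Phi(x)\Phi(y)\bigr).
\]
By \eqref{eq:bb}, dominated convergence and Hoeffding's covariance identity,
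\[
\mathcal J_{11}(0)\to\tfrac12\var(\xi^2/2)=\tfrac14,\qquad
\mathcal J_{20}(0)=\mathcal J_{02}(0)\to\tfrac12\cov(\xi^3/3-\xi,\ \xi)=0 .
\]
In the last three terms of \eqref{eq:ibp} we may replace $\beta$ by $0$ with an error $O(\vartheta_{kl}^3)$. With \eqref{eq:first}, this gives
\[
\sum_{k\ne l}\E[V_kV_l\,b(X_k,X_l)]=\tfrac14\bigl((\tr B)^2+2\tr B^2\bigr)+o(nF_n)=nQ_n+o(nF_n).
\]
By \eqref{eq:QF}, $F_n\asymp Q_n$ and the contribution \eqref{eq:diag} is $o(Q_n)$. It remains to use \eqref{eq:RR}.
\end{proof}

\appendix

\section{Auxiliary results on Gaussian vectors}

\subsection{Estimates for the covariance matrices}

\begin{lemma}\label{l:matrix}
Let Assumption~\ref{as} hold, and put $\eps_n=\frac1n\sum_{k=1}^nk^{2H-2}$.
\begin{enumerate}[1.]
\item We have $\eps_n=o(n^{H-1})$, and $\|\Sigma\|$, $\|K\|$ are $o(n^H)$.
\item Uniformly in $k$ and $l$, $B_{kl}=\rho_{k-l}\mathbf 1\{k\ne l\}+O(\eps_n)$.
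\item For all $k$, $(K^{-1})_{kk}\le a+1/n$.
\item We have $s_n\asymp n^{2H-1}$ and $1\le s_n\,e^\top\Sigma^{-1}e\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $n\eps_n$ is $O(n^{2H-1})$ for $H>\frac12$ and $O(\log n)$ otherwise. The absolute row sums of $\Sigma$ are $O(n\eps_n)$. Together with \eqref{eq:X}, this proves items 1 and 2.

Let $\chi$ be a finitely supported real sequence on $\mathbb Z$, with Fourier series $\widehat\chi$ and restriction $\chi_0$ to $\{1,\dots,n\}$. For $w\in\R^n$, Parseval's identity and the Cauchy--Schwarz inequality give $(w^\top\chi_0)^2\le w^\top\Sigma w\cdot\frac1{2\pi}\int|\widehat\chi|^2/f$. The choice $w=\Sigma^{-1}\chi_0$ yields
\begin{equation}\label{eq:dual}
\chi_0^\top\Sigma^{-1}\chi_0\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\widehat\chi(\lambda)|^2}{f(\lambda)}\,d\lambda .
\end{equation}
In particular, $(\Sigma^{-1})_{kk}\le a$. Item 3 now follows from
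\[
K^{-1}=ee^\top+\Sigma^{-1}-\frac{\Sigma^{-1}ee^\top\Sigma^{-1}}{e^\top\Sigma^{-1}e}.
\]

Next, let $\chi$ equal $1$ on $[0,n]$, vanish outside $(-n,2n)$ and be linear in between. Then $|\widehat\chi(\lambda)|\le C\min(n,n^{-1}\lambda^{-2})$, and \eqref{eq:dual} gives $e^\top\Sigma^{-1}e\le Cn^{1-2H}$. The usual bound for the Fej\'er kernel gives
\[
s_n\le C\int_0^\pi\min(n,n^{-1}\lambda^{-2})\lambda^{1-2H}\,d\lambda\le Cn^{2H-1}.
\]
Finally, $s_n\,e^\top\Sigma^{-1}e\ge1$ by the Cauchy--Schwarz inequality. These three bounds prove item 4.
\end{proof}

\begin{remark}
Item 4 says that the sample mean has positive efficiency relative to the best linear unbiased estimator of the mean. This is known, see Adenstedt \cite{Ad}.
\end{remark}

\subsection{Conditioning on a likely event}

\begin{lemma}\label{l:cond}
Let $Y$ be a centered Gaussian vector in $\R^n$ whose covariance matrix $\Gamma$ is nonsingular and has entries bounded uniformly in $n$. Let $Y'$ be $Y$ conditioned to lie in a set of probability $1-p$, where $p=O(n^{-3})$. Then
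\begin{align*}
\KL(Y'\|Z)&=\KL(Y\|Z)+o(1),\\
\KL(\ord Y'\|\ord Z)&=\KL(\ord Y\|\ord Z)+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Let $\ell$ be the logarithm of the ratio of the densities of $Y$ and $Z$. Then $\var\ell(Y)=\frac12\|\Gamma-I\|_F^2=O(n^2)$, and hence
\[
\KL(Y'\|Z)=\E\ell(Y')-\log(1-p)=\E\ell(Y)+O(n\sqrt p).
\]
The Shannon entropies of $\ord Y$ and $\ord Y'$ differ by at most
\[
p\log n!-p\log p-(1-p)\log(1-p)=o(1).\qedhere
\]
\end{proof}

\end{document}
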